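# Atoms of Graph Normalization: Sharp Exponential Density via Seidel Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of Graph Normalization (GN) are assembled from *atoms*, the positive solutions of $(A+I)x=\mathbf 1$. The graphs that carry an atom have been enumerated up to ten nodes, a range in which isolated atoms and continua of atoms are about equally frequent. We prove that the density of atomic graphs on $n$ nodes is $(1/2+o(1))^n$, and that continua are exponentially rarer than isolated atoms. The rate $1/2$ persists for every value of the regularization parameter. Consequently, the expected number of supports of fixed points on a random graph is $(3/2+o(1))^n$. In game-theoretic terms, this extends Wendel's classical formula, at the exponential scale, to totally mixed equilibria of random *symmetric* sign matrices. Both bounds come from counting the atomic graphs in a Seidel switching class.

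## 1 Introduction

Can the nodes of a graph be given positive values that sum to one on every closed neighborhood? For the GN dynamics of Guigues [1, 2], designed to approximate the Maximum Weight Independent Set problem, such assignments are the components of every fixed point. Up to scaling, they are also the totally mixed equilibria of the replicator games used in clique optimization [3], and the positive weightings that govern maximum diversity [4].

Guigues calls a graph *atomic* when the answer is yes, and tests all connected graphs with at most ten nodes [2, Appendix A]. The density of atomic graphs falls to $0.37\%$, and he observes that unique and non-unique solutions occur in similar proportions. The enumeration does not reveal the asymptotic law. Regular graphs are always atomic, but their density is only $n^{-n/2+o(n)}$ [5]. To our knowledge, no lower bound of exponential order was known.

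For some other random matrices, symmetry gives an exact answer. If $X$ has independent centered Gaussian entries, changing the signs of its columns shows that $X^{-1}\mathbf 1$ has constant sign with probability $2^{1-n}$. This argument goes back to Wendel [6], and variants appear in evolutionary games [7] and in ecology with random growth rates [8]. A random tournament game has a totally mixed equilibrium with probability $2^{1-n}$ for odd $n$, and $0$ for even $n$ [9, 10].

These arguments fail for an undirected graph. A column cannot change sign without the matching row, and changing the row alters the right-hand side. The classical work on random symmetric interactions instead studies *stable* equilibria, which have small supports [11, 12].

In this paper we determine the exponential rate for undirected graphs. We show that a subexponential fraction of all switching classes, at least, contain an atomic graph. We also show that only a superexponentially small fraction contain exponentially many. These two facts give the density of atomic graphs, the rarity of continuous solution sets, and the expected number of fixed-point supports of GN.

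## 2 Atomic Graphs: Definition and Basic Properties

Let $G$ be a simple graph on $[n]$ with adjacency matrix $A$. Fix $\gamma>0$ and put $B=I+\gamma A$ and $J=\mathbf 1\mathbf 1^T$. With unit weights, the GN map is the componentwise quotient $x\mapsto x\oslash Bx$, defined for $x\ge0$ with $Bx>0$. The unregularized map has $\gamma=1$.

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to a uniformly random labeled graph. Norms are Euclidean or operator norms. Constants may depend on $\gamma$ and on the other fixed parameters.

**Definition 1.** An **atom** of $G$ is a vector $x>0$ with $Bx=\mathbf 1$. A graph with an atom is **atomic**. Its set of atoms, or *atomic spectrum*, is **discrete** if $B$ is invertible and **continuous** otherwise.

Unlike [2], we allow disconnected graphs. Theorem 4 restores connectivity.

**Definition 2.** The **sign matrix** of $G$ is $M=\frac2\gamma B-J$. It equals $+1$ on edges, $-1$ on non-edges, and $\theta=2/\gamma-1$ on the diagonal. For $\varepsilon\in\{\pm1\}^n$, the **Seidel switching** $G^\varepsilon$ [13] is the graph with sign matrix $\operatorname{diag}(\varepsilon)M\operatorname{diag}(\varepsilon)$. We write
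$$\nu(G)=\#\{\varepsilon: G^\varepsilon\text{ is atomic}\}.$$

Four elementary properties are used throughout.

**i) Centering:** $G$ is atomic if and only if $Mx\in\mathbb R\mathbf 1$ for some $x>0$. Indeed, $Mx\in\mathbb R\mathbf 1$ is equivalent to $Bx\in\mathbb R\mathbf 1$, and $x>0$ forces $Bx>0$.

**ii) Witnesses:** By i), $G^\varepsilon$ is atomic if and only if some $x$ satisfies $\varepsilon_ix_i>0$ for all $i$ and $Mx\in\mathbb R\varepsilon$. We call $x$ a *witness* for $\varepsilon$.

**iii) Averaging:** Switching preserves the uniform distribution. Hence, for every switching-invariant event $\mathcal P$,
$$\mathbb P(G\text{ atomic},\ \mathcal P)=2^{-n}\,\mathbb E[\nu(G)\,1_{\mathcal P}].\tag{1}$$

**iv) Degeneracy:** A continuous spectrum forces $\det M=0$. If $Bx=\mathbf 1$ and $Bz=0$, then $\mathbf 1^Tz=x^TBz=0$, so $Mz=0$.

## 3 Atoms in a Switching Class

We first bound $\nu$ from below. A switching class contains an atomic graph whenever $M^{-1}$ has a positive diagonal. In a typical graph, changing $n^{1/2+o(1)}$ pairs is enough to move the eigenvalues nearest zero to a small positive value. These eigenvalues then dominate every diagonal entry of the inverse. This gives the following theorem (proof in Appendix B).

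**Theorem 1 (Existence).** *For every $\delta>0$ and all large $n$,*
$$\mathbb P\big(\det M\ne0,\ \nu(G)\ge1\big)\ge\exp(-n^{1/2+\delta}).$$

There is no useful deterministic upper bound. For $\gamma=1$ and $n\ge3$, the edgeless graph has $\nu=2^n-2n$, because every $K_{a,b}$ with $a,b\ge2$ is atomic. We prove in Appendix C that such classes are extremely rare.

**Theorem 2 (Scarcity).** *For all $\alpha,L>0$ and all large $n$,*
$$\mathbb P\big(\nu(G)>e^{\alpha n}\big)\le e^{-Ln}.$$

The proof counts witnesses with a Gaussian integral, in the spirit of the Kac–Rice formula. We bound all moments of this integral by replacing the signs with lazy variables, a Fourier device of Halász [14] and of Kahn, Komlós and Szemerédi [15]. The lazy variables can be given *the same variance* as the signs. The regularized determinants of the two models then agree up to a factor $e^{o(n)}$, so the comparison loses nothing at the exponential scale.

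## 4 Density of Atomic Graphs and Rarity of Continuous Spectra

Inserting Theorems 1 and 2 into (1), and using $\nu\le2^n$, gives our main result.

**Theorem 3 (Sharp Density).** *For every fixed $\gamma>0$, the probability $a_n$ that a graph on $n$ nodes is atomic satisfies*
$$2^{-n}\exp(-n^{1/2+o(1)})\le a_n\le2^{-n+o(n)}.$$
*The lower bound already holds for discrete spectra. Moreover, for all $\alpha,L>0$, all large $n$ and every switching-invariant event $\mathcal P$,*
$$\mathbb P(G\text{ atomic},\ \mathcal P)\le2^{-n}e^{\alpha n}\,\mathbb P(\mathcal P)+e^{-Ln}.\tag{2}$$

Thus the exponential cost of a switching-invariant event is paid in addition to the cost of being atomic. This applies to every event determined by the eigenvalues of $M$, and in particular to singularity.

We now adopt the conventions of the enumeration in [2]: $\gamma=1$, and connected graphs are counted up to isomorphism. Let $\rho_n^{\rm disc}$ and $\rho_n^{\rm cont}$ be the proportions with a discrete and a continuous spectrum, and let $s_n=\mathbb P(\det A=0)$. We prove in Appendix D:

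**Theorem 4 (Almost All Atomic Spectra Are Discrete).**
$$\rho_n^{\rm disc}=2^{-n+o(n)},\qquad 4^{-n+o(n)}\le\rho_n^{\rm cont}\le2^{-n+o(n)}s_{n-1}.$$
*In particular, $\rho_n^{\rm cont}/\rho_n^{\rm disc}\le e^{-cn}$ for some $c>0$ and all large $n$.*

The last assertion uses Han's exponential bound on $s_n$ [18], which builds on the work of Campos, Jenssen, Michelen and Sahasrabudhe [19].

## 5 Atoms as Equilibria of an Evolutionary Game

With unit weights, the GN game of [2] has fitness $f_i(p)=1/(Bp)_i$. A positive probability vector $p$ is an equilibrium exactly when $Bp\in\mathbb R\mathbf 1$, or equivalently $Mp\in\mathbb R\mathbf 1$. Theorem 3 therefore gives the probability of a totally mixed equilibrium, both for the GN game and for the linear game with payoff matrix $M$.

**Table 1.** Probability of a totally mixed symmetric equilibrium.

| Payoff matrix | Probability |
|---|---|
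| Independent Gaussians [6, 7] | $2^{1-n}$ |
| Skew-symmetric signs [9, 10] | $2^{1-n}$ for odd $n$, $0$ for even $n$ |
| Symmetric signs (Theorem 3) | $2^{-n+o(n)}$ |

Summing over induced subgraphs counts the supports of all fixed points.

**Theorem 5 (Number of Fixed-Point Supports).** *For every fixed $\gamma>0$, the expected number of sets that are the support of a fixed point of GN is $(3/2+o(1))^n$. For every $\delta>0$, sets whose size differs from $n/3$ by more than $\delta n$ contribute an exponentially small fraction of this expectation.*

*Proof.* A set $S$ is such a support exactly when $G[S]$ is atomic and every node outside $S$ has a neighbor in $S$. These events are independent, so the expectation is
$$\sum_{k=1}^n\binom nk\,a_k\,(1-2^{-k})^{n-k}.$$
By Theorem 3, the $k$-th term is at most $\binom nk2^{-k}e^{o(n)}$ uniformly in $k$, with a matching lower bound at $k=\lfloor n/3\rfloor$. Finally, $\binom nk2^{-k}$ is $(3/2)^n$ times the mass at $k$ of the binomial law with parameters $(n,1/3)$. ∎

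By comparison, the expected number of binary fixed points is at most the expected number of independent sets, which is $\sum_k\binom nk2^{-\binom k2}=n^{O(\log n)}$.

## 6 Comparison with the Enumeration

Table 2 rescales the counts reported in [2]. The rescaled discrete density is nearly constant from $n=8$, while the continuous one halves between $n=8$ and $n=10$. This is consistent with Theorem 4: the enumeration covers the range where the two curves cross.

**Table 2.** Rescaled densities of atomic graphs.

| $n$ | 7 | 8 | 9 | 10 |
|---|---|---|---|---|
| $2^n\rho_n^{\rm disc}$ | 3.15 | 2.42 | 2.38 | 2.26 |
| $2^n\rho_n^{\rm cont}$ | 3.45 | 3.27 | 2.16 | 1.56 |

## 7 Conclusion

Atomic graphs have density $(1/2+o(1))^n$ for every fixed regularization, and for the unregularized map almost all of them carry a single atom.

Several finer questions remain. The bounds on $\rho_n^{\rm cont}$ would meet at $(1/4+o(1))^n$ if $s_n=2^{-n+o(n)}$, the zero-diagonal analogue of the rate obtained in the preprint [20]. Theorem 5 concerns an expectation, and we do not prove a matching lower bound for a typical graph. Our method also relies on switching invariance, so it does not cover other edge densities or non-uniform weights.

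## References

[1] L. Guigues. Concerning iterative graph normalization and maximum weight independent sets. arXiv:2012.07764.

[2] L. Guigues. Graph Normalization: fast binarizing dynamics for differentiable MWIS. arXiv:2605.05330.

[3] I. Bomze. Evolution towards the maximum clique. *J. Global Optim.* 10, 1997.

[4] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.

[5] B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.* 11, 1990.

[6] J. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[7] T. A. Han, A. Traulsen, C. Gokhale. On equilibrium properties of evolutionary multi-player games with random payoff matrices. *Theor. Popul. Biol.* 81, 2012.

[8] C. Serván, J. Capitán, J. Grilli, K. Morrison, S. Allesina. Coexistence of many species in random ecosystems. *Nat. Ecol. Evol.* 2, 2018.

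[9] D. Fisher, J. Ryan. Tournament games and positive tournaments. *J. Graph Theory* 19, 1995.

[10] F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games Econ. Behav.* 104, 2017.

[11] J. Kingman. Typical polymorphisms maintained by selection at a single locus. *J. Appl. Probab.* 25A, 1988.

[12] Y. Fried, N. Shnerb, D. Kessler. Alternative steady states in random ecological networks. arXiv:1703.00940.

[13] J. Seidel. A survey of two-graphs. In *Colloquio Internazionale sulle Teorie Combinatorie*, 1976.

[14] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[15] J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.

[16] M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* 26, 2016.

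[17] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[18] Y. Han. On the rank of a random symmetric matrix in the large deviation regime. arXiv:2506.01155.

[19] M. Campos, M. Jenssen, M. Michelen, J. Sahasrabudhe. The singularity probability of a random symmetric matrix is exponentially small. arXiv:2105.11384.

[20] OpenAI. The sharp exponential rate of singularity for symmetric Bernoulli matrices. Preprint, github.com/openai/math, 2026.

[21] L. Erdős, A. Knowles, H.-T. Yau, J. Yin. The local semicircle law for a general class of random matrices. *Electron. J. Probab.* 18, 2013.

[22] L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.

[23] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[24] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

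[25] W. Oberschelp. Kombinatorische Anzahlbestimmungen in Relationen. *Math. Ann.* 174, 1967.

## Appendix A. Results Used in the Proofs

**(T1) Local semicircle law** [21, Theorem 2.3]. Let $X$ be symmetric with zero diagonal and independent uniform entries $\pm(n-1)^{-1/2}$ above it. Let $m_{sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. For each $\delta>0$, with probability $1-o(1)$,
$$\max_i|(X-z)^{-1}_{ii}-m_{sc}(z)|=o(1)$$
uniformly for $|\operatorname{Re}z|\le1$ and $n^{-1+\delta}\le\operatorname{Im}z\le2$. The cited theorem applies because the variance matrix is doubly stochastic and acts as $-1/(n-1)$ on $\mathbf 1^\perp$, so its parameter $\widetilde\Gamma$ is at most $2$. A union bound over a fine grid makes the estimate simultaneous in $z$.

**(T2) Rigidity** [22, Theorem 2.2]. Let $X$ be symmetric, with independent entries on and above the diagonal that have mean $0$, variance $1$ and absolute value at most $2$. Let $q_j$ be the $j/n$-quantile of the semicircle law. With probability $1-o(1)$, the increasingly ordered eigenvalues satisfy $|\lambda_j-\sqrt n\,q_j|\le1$ for all $j$.

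**(T3) Littlewood–Offord** [23]. If $k$ of the numbers $|z_j|$ are at least $r$, then the random sum $\sum_j\pm z_j$ lies in a given interval of length less than $2r$ with probability at most $k^{-1/2}$.

**(T4) Hamming concentration** [24, Proposition 2.1.1]. In a product of $d$ probability spaces, the Hamming distance to a set of measure at least $1/2$ exceeds $t$ with probability at most $2e^{-t^2/d}$.

**(T5) Singularity** [18, Theorem 1.3 with $p=1/2$, $k=1$]. We have $s_n\le e^{-cn}$ for some $c>0$ and all large $n$.

**(T6) Automorphisms** [25]. The sum of $\mathbb P(\pi\in\operatorname{Aut}G)$ over all permutations $\pi$ other than the identity and the transpositions is $O(n^44^{-n})$.

## Appendix B. Proof of Theorem 1 (Existence)

**Lemma 1.** *If $M$ is invertible and $M^{-1}$ has a positive diagonal, then $\nu(G)\ge1$.*

*Proof.* Let $\varepsilon$ maximize $\varepsilon^TM^{-1}\varepsilon$ over $\{\pm1\}^n$, and put $x=M^{-1}\varepsilon$. Flipping $\varepsilon_i$ changes the objective by $4(M^{-1})_{ii}-4\varepsilon_ix_i\le0$. Hence $\varepsilon_ix_i>0$ for all $i$, and $x$ is a witness. ∎

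Call $G$ *good* if it satisfies the hypothesis of Lemma 1. We show that almost every graph is close to a good one.

Fix $0<\eta<\min(1/4,\delta/2)$ and put $w=n^{-1/2+\eta}$. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $M$. Let $\mu_i$ be the probability measure that places mass $u_j(i)^2$ at $\lambda_j$ for each $j$.

**Lemma 2.** *With probability $1-o(1)$, for every $i$,*
$$\frac{w}{128\sqrt n}\le\mu_i[-w,w]\le\frac{4w}{\sqrt n},\qquad\int_{|\lambda|>w}\frac{d\mu_i}{|\lambda|}\le\frac{4\log n}{\sqrt n}.$$

*Proof.* Apply (T1) to $(M-\theta I)/\sqrt{n-1}$ at $z=(-\theta+\mathrm ir)/\sqrt{n-1}$. Since $0.61\le\operatorname{Im}m_{sc}(\mathrm it)\le1$ for $0<t\le1$, with probability $1-o(1)$ we have
$$\frac1{2\sqrt n}\le\int\frac{r\,d\mu_i}{\lambda^2+r^2}\le\frac2{\sqrt n}\qquad(w/32\le r\le\sqrt n).$$
The upper bound gives $\mu_i[-r,r]\le\min(1,4r/\sqrt n)$ for all $r\ge w$. Therefore
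$$\int_{|\lambda|>w}\frac{d\mu_i}{|\lambda|}\le\int_w^\infty\frac{\mu_i[-r,r]}{r^2}\,dr\le\frac{4\log n}{\sqrt n},\qquad
\int_{|\lambda|>w}\frac{d\mu_i}{\lambda^2}\le\int_w^\infty\frac{2\mu_i[-r,r]}{r^3}\,dr\le\frac8{w\sqrt n}.$$
At $r=w/32$, the lower bound now gives $\frac1{2\sqrt n}\le\frac{32}w\mu_i[-w,w]+\frac1{4\sqrt n}$. ∎

Fix a matrix $M$ satisfying Lemma 2.

**The target matrix.** Let $\Pi$ be the spectral projector of $M$ on $[-w,w]$, and put
$$\ell=\frac w{\log^2n},\qquad\bar M=M(I-\Pi)+\ell\Pi,\qquad\Delta=\bar M-M,\qquad H=|\bar M|^{-1/2}.$$
Then $\|H\|^2\le1/\ell$. The matrix $\Sigma=H\bar MH$ is symmetric and orthogonal, and $\bar M^{-1}=H\Sigma H$.

By Lemma 2, both $(\bar M^{-1})_{ii}$ and $(H^2)_{ii}$ equal $\Pi_{ii}/\ell+O(n^{-1/2}\log n)$, while $\Pi_{ii}/\ell=\Theta(n^{-1/2}\log^2n)$. Hence, for large $n$,
$$(\bar M^{-1})_{ii}\ge\tfrac12(H^2)_{ii}>0,\qquad\operatorname{tr}H^2=O(\sqrt n\log^2n).\tag{3}$$
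Since $\Delta=\Pi(\ell I-M)\Pi$, all entries satisfy
$$|\Delta_{ij}|\le2w\sqrt{\Pi_{ii}\Pi_{jj}}\le p:=8n^{-3/2+2\eta}.$$

**Rounding to a graph.** Independently for each pair $i<j$, with probability $p$, replace $M_{ij}=M_{ji}$ by a random sign of mean $(1-p)\Delta_{ij}/p$. Call the resulting sign matrix $M^*$. In this paragraph, probabilities refer to this resampling.

For $i\ne j$ we have $\mathbb EM^*_{ij}=(1-p)\bar M_{ij}$ and $\operatorname{Var}M^*_{ij}\le4p$. Thus
$$M^*=(1-p)\bar M+D+W.$$
Here $D$ is diagonal with $D_{ii}=p\theta-(1-p)\Delta_{ii}=O(p)$, and $W$ has zero diagonal and independent centered entries above it. We have $\|HDH\|=O(p/\ell)=o(1)$. By independence and (3),
$$\mathbb E\|HWH\|_F^2\le\sum_{i<j}16p\,(H^2)_{ii}(H^2)_{jj}\le8p\,(\operatorname{tr}H^2)^2=O(n^{-1/2+2\eta}\log^4n)=o(1).$$

With probability $1-o(1)$, therefore, $\|HM^*H-\Sigma\|=o(1)$. In that case $M^*$ is invertible and $(M^*)^{-1}=H(\Sigma+E)H$ with $\|E\|\le1/4$. By (3),
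$$(M^*)^{-1}_{ii}\ge(\bar M^{-1})_{ii}-\tfrac14(H^2)_{ii}>0,$$
so the graph of $M^*$ is good. By Markov's inequality, at most $pn^2$ pairs are resampled with probability at least $1/2$. Some outcome has both properties.

**Counting.** A fraction $1-o(1)$ of all graphs thus differ from a good graph in at most $pn^2$ pairs. At most $n^{2pn^2}$ graphs are this close to any given graph. Hence
$$\mathbb P(G\text{ good})\ge\tfrac12\exp(-16n^{1/2+2\eta}\log n)\ge\exp(-n^{1/2+\delta}).$$
Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2 (Scarcity)

**Lemma 3 (Spectral Regularity).** *Let $X$ be an $n\times n$ symmetric matrix with a fixed constant diagonal. Suppose its entries above the diagonal are i.i.d., with mean $0$, variance $1$ and absolute value at most $2$. There is a number $\Lambda_n=O(n\log n)$, depending only on $n$, such that outside an event of probability $e^{-cn^{3/2}}$:*

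*(a) $X$ has $O(n^{11/12})$ eigenvalues of absolute value at most $n^{5/12}$;*

*(b) $\log\det(X^2+\kappa I)=\Lambda_n+o(n)$, uniformly for $n^{-11}\le\kappa\le1$.*

*Proof.* Replacing the diagonal by random signs moves each eigenvalue by $O(1)$. By (T2), with probability at least $1/2$, we therefore have $|\lambda_j-\sqrt nq_j|=O(1)$ for all $j$. By (T4), outside an event of probability $e^{-cn^{3/2}}$, $X$ differs from such a matrix in at most $n^{7/4}$ pairs. The Hoffman–Wielandt inequality then gives
$$\sum_j(\lambda_j-\sqrt nq_j)^2=O(n^{7/4}).\tag{4}$$

Put $r=n^{5/12}$. By (4), only $O(n^{11/12})$ indices have $|\lambda_j-\sqrt nq_j|>r$. Also, only $O(n^{11/12})$ indices have $|\sqrt nq_j|\le2r$. This proves (a).

Let $f(\lambda)=2\log\max(|\lambda|,r)$ and $\Lambda_n=\sum_jf(\sqrt nq_j)$. Since $f$ is $2/r$-Lipschitz, (4) and Cauchy–Schwarz give $\sum_jf(\lambda_j)=\Lambda_n+O(n^{23/24})$. Finally, $|\log(\lambda^2+\kappa)-f(\lambda)|$ is at most $r^{-2}$ for $|\lambda|>r$, and is $O(\log n)$ otherwise. Together with (a), this proves (b). ∎

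The next lemma is a variant of no-gaps delocalization [16]. Setting aside a bounded number of coordinates makes the failure probability smaller than any prescribed exponential. The proof is a sample compression argument in the sense of [17].

**Lemma 4 (Witnesses Have Polynomial Range).** *For $0<\beta<1/2$ and $L>0$, there is an integer $k$ such that the following holds for large $n$, with probability at least $1-e^{-Ln}$. In every witness $x$, the $k$-th largest of the $|x_i|$ is at most $n^3$ times the $\lceil\beta n\rceil$-th smallest.*

*Proof.* Suppose a witness $x$, with $Mx=t\varepsilon$, violates the conclusion. Let $U$ index its $k$ largest coordinates and $T$ its $\lceil\beta n\rceil$ smallest, in absolute value. Put $R=[n]\setminus T$. Rescale so that $\max_{i\in T}|x_i|=1$; then $\varepsilon_jx_j>n^3$ on $U$.

There are at most $8^n$ triples $(\varepsilon,U,T)$. Fix one and condition on $M_{RR}$. Let $V_0$ be spanned by the eigenvectors of $M_{RR}$ with eigenvalue in $[-1,1]$. By Lemma 3, at a cost $e^{-cn^{3/2}}$, we may assume $\dim V_0=o(n)$. Let $K$ be zero on $V_0$ and the inverse of $M_{RR}$ on $V_0^\perp$, so that $\|K\|\le1$. The space
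$$\mathcal W=\{(v+sK\varepsilon_R,\ s):v\in V_0,\ s\in\mathbb R\}$$
is now fixed, and has dimension $d=o(n)$.

Apply $K$ to the equation $M_{RR}x_R=t\varepsilon_R-M_{RT}x_T$. This shows that $z=x_R+KM_{RT}x_T$ satisfies $(z,t)\in\mathcal W$. Moreover $\|z-x_R\|\le n^{3/2}$, and $M_{iR}z-t\varepsilon_i=M_{iR}(z-x_R)-M_{iT}x_T$. Hence
$$\varepsilon_jz_j\ge3n^2\quad(j\in U),\qquad|M_{iR}z-t\varepsilon_i|\le2n^2\quad(i\in T).\tag{5}$$

So (5) defines a nonempty polyhedron in $\mathcal W$. Its point of minimum norm is a nonnegative combination of the inward normals of the active constraints. By Carathéodory's theorem, $d$ normals suffice. That point therefore remains the minimizer when we keep only the constraints indexed by $U$ and by some $T_0\subseteq T$ with $|T_0|\le d$.

Fix $T_0$, in at most $2^n$ ways, and condition also on $M_{T_0R}$. The minimizer for the reduced system, if it exists, is now fixed. Its $z$-component has $k$ coordinates of absolute value at least $3n^2$. The rows $M_{iR}$ with $i\in T\setminus T_0$ are still independent uniform sign vectors. By (T3), each satisfies its constraint in (5) at this point with probability at most $k^{-1/2}$.

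The total failure probability is thus at most $16^nk^{-\beta n/4}+8^ne^{-cn^{3/2}}$. Choosing $k$ large proves the lemma. ∎

**Lemma 5 (Lazy Comparison).** *Let $M'$ be symmetric with zero diagonal. Let its entries above the diagonal be independent, equal to $0$ with probability $3/4$ and to each of $\pm2$ with probability $1/8$. For a deterministic measurable map $Y:\mathbb R^n\to\mathbb R^n$ and $\kappa>0$, put*
$$Z=(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\Big(-\tfrac12\|Mz-Y(z)\|^2-\tfrac\kappa2\|z\|^2\Big)\,dz.$$
*Then $\mathbb EZ^m\le\mathbb E\det(M'^2+\kappa I)^{-m/2}$ for every integer $m\ge1$.*

*Proof.* Fix $z^1,\dots,z^m$. Let $g^1,\dots,g^m$ be independent standard Gaussian vectors, and put $h_{ij}=\sum_a(g^a_iz^a_j+g^a_jz^a_i)$. We use the identity $e^{-\|v\|^2/2}=\mathbb E_ge^{\mathrm i\langle g,v\rangle}$. The diagonal of $M$ and the vectors $Y(z^a)$ contribute only factors of modulus one, so
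$$\mathbb E\prod_ae^{-\|Mz^a-Y(z^a)\|^2/2}\le\mathbb E_g\prod_{i<j}|\cos h_{ij}|.$$
Now
$$|\cos h|\le\tfrac12(1+\cos^2h)=\tfrac34+\tfrac14\cos2h=\mathbb Ee^{\mathrm ihM'_{12}}.$$
Using the Gaussian identity in reverse bounds the preceding expectation by $\mathbb E\prod_ae^{-\|M'z^a\|^2/2}$. Multiply by $\prod_a(2\pi)^{-n/2}e^{-\kappa\|z^a\|^2/2}$ and integrate over $z^1,\dots,z^m$. ∎

We now prove Theorem 2. Choose $0<\beta<1/2$ so small that $\binom nb2^b\le e^{\alpha n/4}$ for large $n$, where $b=\lceil\beta n\rceil$. Take $k$ from Lemma 4 with $L+1$ in place of $L$. It suffices to count the sign vectors that have a witness satisfying the conclusion of that lemma.

**Sorting the witnesses into types.** For each such $\varepsilon$, choose one such witness $x$, with $Mx=t\varepsilon$. Let $U$ index its $k$ largest coordinates and $T$ its $b$ smallest, in absolute value. Put $Q=[n]\setminus U$. Rescale so that $\max_{i\in T}|x_i|=n$. Then
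$$|x_i|\ge n\quad(i\notin T),\qquad|x_i|\le n^4\quad(i\in Q).\tag{6}$$

For $\sigma\in\{\pm1\}^Q$, let $\mathcal H(\sigma)$ be the span of $\sigma$ and the $k$ columns of $M_{QU}$. Fix an $n^{-3}$-net $y_1(\sigma),\dots,y_q(\sigma)$ of the ball of radius $n^6$ in $\mathcal H(\sigma)$, with $q=(3n^9)^{k+1}$. We choose this net as a function of $\sigma$ and $M_{QU}$ only.

The vector $M_{QQ}x_Q=t\varepsilon_Q-M_{QU}x_U$ lies in $\mathcal H(\varepsilon_Q)$, and its norm is at most $n^6$ by (6). We can therefore choose $s\le q$ with
$$\|M_{QQ}x_Q-y_s(\varepsilon_Q)\|\le n^{-3}.\tag{7}$$
The *type* of $\varepsilon$ is $\tau=(U,T,\varepsilon_{U\cup T},s)$. There are at most $n^k\binom nb2^{b+k}q\le e^{\alpha n/3}$ types. Let $\nu_\tau$ be the number of sign vectors of type $\tau$.

**Counting one type by volume.** Fix $\tau$ and condition on $M_{QU}$. The matrix $M_{QQ}$ is still the sign matrix of a uniform graph on $n-k$ nodes.

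For $z\in\mathbb R^Q$, let $\sigma(z)$ have the signs prescribed by $\tau$ on $T$, and the signs of $z$ on $Q\setminus T$, with $\operatorname{sign}0=1$. Let $Z$ be the integral of Lemma 5 for $M_{QQ}$, with $Y(z)=y_s(\sigma(z))$ and $\kappa=n^{-10}$.

Suppose $\varepsilon$ has type $\tau$ and witness $x$. For $\|u\|<n$, (6) gives $\sigma(x_Q+u)=\varepsilon_Q$. Distinct sign vectors of type $\tau$ differ on $Q\setminus T$, so their balls $\{x_Q+u:\|u\|<n\}$ are disjoint. On such a ball, (6), (7) and $\|M_{QQ}\|\le2n$ give
$$\|M_{QQ}(x_Q+u)-Y(x_Q+u)\|^2+\kappa\|x_Q+u\|^2\le u^T(M_{QQ}^2+I)u+O(1/n).$$
A centered Gaussian vector with covariance $(M_{QQ}^2+I)^{-1}$ has mean squared norm at most $n$. Its norm is therefore less than $n$ with probability at least $1/2$. Each ball thus contributes at least $\frac14\det(M_{QQ}^2+I)^{-1/2}$ to $Z$, and
$$\nu_\tau\le4Z\det(M_{QQ}^2+I)^{1/2}.\tag{8}$$

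**Cancellation of the determinants.** The off-diagonal entries of $M'$ have variance one. Lemma 3 therefore applies to both $M_{QQ}$ and $M'$, with the same $\Lambda=\Lambda_{n-k}$. For each fixed $m$, Lemma 5 gives
$$\mathbb EZ^m\le e^{-m\Lambda/2+o(n)}+n^{5mn}e^{-cn^{3/2}}=e^{-m\Lambda/2+o(n)},$$
where the last step uses $\Lambda=O(n\log n)$. Also, $\det(M_{QQ}^2+I)^{1/2}\le e^{\Lambda/2+o(n)}$ outside an event of probability $e^{-cn^{3/2}}$. By (8) and Markov's inequality,
$$\mathbb P(\nu_\tau>e^{2\alpha n/3})\le e^{-2m\alpha n/3+o(n)}+e^{-cn^{3/2}}.$$

Choose $m$ with $(2m-1)\alpha/3>L+1$. A union bound over the types, together with Lemma 4, shows that $\nu(G)\le e^{\alpha n}$ with probability at least $1-e^{-Ln}$. ∎

## Appendix D. Proof of Theorem 4 (Almost All Atomic Spectra Are Discrete)

Here $\gamma=\theta=1$. We use (2) with $L=2$ and $\alpha$ arbitrarily small.

**Connectivity.** Deleting an isolated node from an atomic graph leaves an atomic graph. Hence
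$$\mathbb P(G\text{ atomic and disconnected})\le n2^{1-n}a_{n-1}+\sum_{2\le j\le n/2}\binom nj2^{-j(n-j)}\le4^{-n+o(n)}.\tag{9}$$

**Isomorphism classes.** An isomorphism-invariant family $\mathcal F$ has
$$\frac{2^{\binom n2}}{n!}\,\mathbb E\big[|\operatorname{Aut}G|\,1_{\mathcal F}\big]$$
isomorphism classes. A given transposition is an automorphism with probability $2^{2-n}$. By (T6), there are thus $(1+o(1))2^{\binom n2}/n!$ classes of connected graphs.

If the transposition $(ij)$ is an automorphism, then rows $i$ and $j$ of $M$ agree up to a global sign outside columns $i,j$. The latter event is switching-invariant and has probability $2^{3-n}$. By (2) and (T6),
$$\mathbb E\big[(|\operatorname{Aut}G|-1)\,1_{G\text{ atomic}}\big]\le4^{-n+o(n)}.\tag{10}$$
By (9) and (10), each of $\rho_n^{\rm disc}$ and $\rho_n^{\rm cont}$ equals $1+o(1)$ times the corresponding labeled probability, up to an additive error of at most $4^{-n+o(n)}$. Theorem 3 now gives $\rho_n^{\rm disc}=2^{-n+o(n)}$.

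**Continuous spectra, upper bound.** Switch so that the first row of $M$ consists of ones. The remaining graph on $n-1$ nodes is uniform. The Schur complement of the entry $M_{11}$ is $-2$ times the adjacency matrix of the complement of that graph. Thus $\mathbb P(\det M=0)=s_{n-1}$.

Singularity is switching-invariant, so property iv) and (2) give
$$\rho_n^{\rm cont}\le2^{-n+o(n)}s_{n-1}+4^{-n+o(n)}.$$
An isolated node makes an adjacency matrix singular, so $s_{n-1}\ge2^{2-n}$ and the first term absorbs the second. By (T5), the ratio $\rho_n^{\rm cont}/\rho_n^{\rm disc}$ is exponentially small.

**Continuous spectra, lower bound.** By Theorem 3 and (9), the graph on $[n-1]$ is connected and atomic with probability $2^{-n+o(n)}$. Given this graph, node $n$ has the same closed neighborhood as node $1$ with probability $2^{1-n}$. The value of an atom at node $1$ can then be split between nodes $1$ and $n$ in any positive proportions, so the spectrum is continuous. Since $|\operatorname{Aut}G|\ge1$, we obtain $\rho_n^{\rm cont}\ge4^{-n+o(n)}$. ∎
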